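# Testing Power of Kernel Two-sample Statistics by Gaussian Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the results of Cheng, Cloninger and Coifman on the kernel Maximum Mean Discrepancy (MMD) test: the limit laws of the statistic, consistency for departures larger than $n^{-1/2}$, and the finite-sample bound on the power. The Laplace transform of the statistic is a Gaussian average of characteristic functions of scalar sample means. The weighted chi-square limit therefore follows from the one-dimensional central limit theorem and dominated convergence, with no truncation of the statistic and no tightness argument. The finite-sample bound follows by discarding a nonnegative term, and comes with smaller constants and no separate condition on the sample size.

## 1 Introduction

We consider the problem of deciding whether two independent samples, of total size $n$, come from the same distribution. One sample is drawn from $p$ and the other from $q=p+\tau g$, where the size $\tau$ of the departure may depend on $n$. The kernel test rejects the hypothesis $p=q$ when the empirical squared MMD, denoted by $T_n$, is large.

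Cheng, Cloninger and Coifman [4] analyzed this test for a family of anisotropic kernels. Their main conclusion is that the power has a limit above the level when $\tau\sqrt n$ has a positive finite limit, and tends to one when $\tau\sqrt n\to\infty$ [4, Theorem 3.6]. It rests on the limit laws of $T_n$ [4, Theorem 3.4] and is accompanied by a finite-sample bound [4, Theorem 3.7].

We prove all three theorems, using no lemma of [4] and no limit theorem for random vectors, U-statistics or V-statistics. The two inputs are a scalar central limit theorem (CLT) and one moment inequality, and both are proved here.

The rest of this section explains the idea and reviews earlier proofs. Section 2 defines the statistic. Section 3 states the results and checks that they contain those of [4]. Section 4 comments on their scope, and Appendix A contains the proofs.

### 1.1 Main Idea

The rescaled statistic is a squared norm, $nT_n=\|V_n\|^2$, where $V_n$ is a difference of sample means in $\ell^2$. Let $\gamma=(\gamma_j)$ be independent standard normal variables, independent of the data. Given the data, $\gamma\cdot V_n$ is centered normal with variance $\|V_n\|^2$. Integrating in the two possible orders gives

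$$
\mathbb E\, e^{-t^2\|V_n\|^2/2}=\mathbb E\Big[\,\mathbb E\big(e^{\mathrm i t\,\gamma\cdot V_n}\mid\gamma\big)\Big]. \tag{1}
$$

The left side is the Laplace transform of $nT_n$. Given $\gamma$, the variable $\gamma\cdot V_n$ is a difference of sample means of a single real function, so the inner expectation on the right converges by the scalar CLT. Its modulus is at most one, so the outer expectation converges too. This settles the critical regime.

For larger departures we expand $nT_n$ into a constant, a linear term and a nonnegative quadratic term. The linear term gives the normal limit. A lower bound on the power needs only a lower bound on $T_n$ under the alternative, so for that purpose the quadratic term can be dropped.

### 1.2 Related Work

The kernel MMD test and its basic asymptotics are due to Gretton et al. [7]. The proof of the limit laws in [4] follows the method of Serfling [12]: truncate the spectral expansion, apply the multivariate CLT, and control the tail uniformly in $n$. The finite-sample bound in [4] comes from estimating the full variance of $T_n$ under both hypotheses.

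The closest simplification we know is that of Fernández and Rivera [6], who treat kernel statistics as squared norms of random functionals and so avoid V-statistic expansions. Their Theorem 1 also starts from scalar limits. It requires a tightness condition, and its proof passes through finite-dimensional projections and an interchange of two limits. One can instead quote a Hilbert-space CLT, such as [9], but that theorem contains the passage to infinite dimension. Lindeberg's replacement method can also be run in Hilbert space [11], using smooth functionals and Gaussian vectors with matching covariances. Identity (1) makes these steps unnecessary. Chatterjee and Bhattacharya [3] treat mixture alternatives for the unbiased statistic with multiple stochastic integrals, assuming a square-integrable likelihood ratio, which is not needed here.

The ingredients of our proof are classical. The Gaussian integral in (1) is the Hubbard–Stratonovich transformation [8], and Gaussian averaging of characteristic functionals is a standard step in proofs of the Minlos–Sazonov theorem. Reducing a quadratic exponent to a linear one is also central to work on convergence rates, for example [2]. That the squared MMD is a mean square over a Gaussian process is recorded in [10, Proposition 6.1]. Our normal limit is the usual delta method, and the monotonicity of the power rests on the one-dimensional case of Anderson's inequality [1]. Our contribution is the use of (1) in place of the truncation argument, together with the shorter proof of a sharper power bound.

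## 2 The MMD Statistic and Its Witness Function

Let $p$ and $q_1=p+g$ be probability densities on a compact set $\Omega\subset\mathbb R^d$, and let

$$
q=q_\tau=p+\tau g=(1-\tau)p+\tau q_1,\qquad \tau=\tau_n\in[0,1].
$$

We observe $n_1$ i.i.d. points from $p$ and, independently, $n_2$ i.i.d. points from $q$. Their empirical measures are $\hat p$ and $\hat q$. Set

$$
n=n_1+n_2,\qquad \rho_{1,n}=\frac{n_1}{n},\qquad \rho_{2,n}=\frac{n_2}{n},\qquad
\kappa_n=\frac1{\rho_{1,n}}+\frac1{\rho_{2,n}}=\frac1{\rho_{1,n}\rho_{2,n}}.
$$

In all asymptotic statements $\rho_{1,n}\to\rho_1\in(0,1)$, and we put $\rho_2=1-\rho_1$ and $\kappa=1/\rho_1+1/\rho_2$. We write $\nu h$ for the integral of $h$ against a measure or density $\nu$.

### 2.1 Kernel statistic and power

For a kernel $k$, the statistic is

$$
T_n=\iint k(x,y)\,d(\hat q-\hat p)(x)\,d(\hat q-\hat p)(y).
$$

Fix a level $\alpha\in(0,1)$. Call a threshold $t$ *admissible* if $\Pr_0[nT_n>t]\le\alpha$, where $\Pr_0$ refers to the null hypothesis $\tau=0$. As in [4], the power is

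$$
\pi_n(q)=\sup\{\Pr[nT_n>t]:\ t\text{ admissible}\}.
$$

### 2.2 Witness function and linear statistics

The witness function of the departure $g$ and its squared MMD are

$$
w(x)=\int k(x,y)g(y)\,dy,\qquad T_1=\iint k(x,y)g(x)g(y)\,dx\,dy .
$$

For a scalar or vector function $h$, define the centered linear statistic

$$
D_n(h)=\sqrt n\,\big[(\hat q-q)h-(\hat p-p)h\big].
$$

It is unchanged when a constant is added to $h$. For real $h\in L^2(p+q_1)$, its variance is

$$
v_n(h)=\frac{\operatorname{Var}_p h}{\rho_{1,n}}+\frac{\operatorname{Var}_q h}{\rho_{2,n}} .
$$

## 3 Limit Laws and Testing Power

### 3.1 Assumptions on the kernel and the departure

**Assumption 1.** The kernel $k$ is fixed, symmetric, continuous and positive semi-definite, and $k(x,x)\le1$ on $\Omega$.

**Assumption 2.** $T_1>0$.

Assumption 1 covers the kernels $k(x,y)=\sum_j f_j\psi_j(x)\psi_j(y)$ analyzed in [4]. For these, $T_1=\sum_j f_j(\int\psi_jg)^2$. Thus Assumption 2 is the condition of [4] that some mode with $f_j>0$ detects $g$.

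### 3.2 Coordinates for the centered kernel

Write $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$, where $\Phi$ is the canonical feature map into the reproducing kernel Hilbert space of $k$. Under Assumption 1 this space is separable, $\Phi$ is continuous, and $\|\Phi\|\le1$. Put $\varphi=\Phi-p\Phi$, so that $\|\varphi\|\le2$. The centered kernel is $\tilde k(x,y)=\langle\varphi(x),\varphi(y)\rangle$.

The covariance operator $p(\varphi\otimes\varphi)$ is positive and has trace at most one. By the spectral theorem it has an orthonormal eigenbasis, with eigenvalues $\lambda_j\ge0$. We use this basis to regard vectors as elements of $\ell^2$, padding with zeros if the dimension is finite. The coordinates of $\varphi$ then satisfy

$$
p\varphi_j=0,\qquad p(\varphi_j\varphi_l)=\lambda_j\delta_{jl},\qquad \sum_j\lambda_j\le1. \tag{2}
$$

Let $m=q_1\varphi=\int\Phi g$. Then

$$
T_1=\|m\|^2\le4,\qquad w=\langle m,\Phi\rangle=\langle m,\varphi\rangle+\text{const},\qquad w^2\le T_1. \tag{3}
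$$

Finally, set $Z_n=D_n(\varphi)$ and $V_n=\sqrt n(\hat q-\hat p)\varphi=\tau\sqrt n\,m+Z_n$. Expanding the square gives

$$
nT_n=\|V_n\|^2=n\tau^2T_1+2\tau\sqrt n\,D_n(w)+\|Z_n\|^2. \tag{4}
$$

We need just one estimate on the last term.

**Proposition 3.1.** *Under Assumption 1, $\mathbb E\|Z_n\|^4\le4\kappa_n^2$ for all $n_1,n_2\ge1$ and $\tau\in[0,1]$.*

### 3.3 Limiting distribution and consistency

**Theorem 3.2.** *Suppose that Assumption 1 holds.*

*(1) If $\tau\sqrt n\to a\in[0,\infty)$, then*

$$
nT_n\xrightarrow{d}U_a:=\sum_j\big(am_j+\sqrt{\lambda_j}\,\xi_j\big)^2,\qquad \xi_j\sim\mathcal N(0,\kappa)\ \text{i.i.d.}
$$

*(2) If $\tau\sqrt n\to\infty$ and $\tau\to\tau_*\in[0,1]$, then*

$$
\frac{nT_n-n\tau^2T_1}{\tau\sqrt n}\xrightarrow{d}
\mathcal N\Big(0,\ \frac{4\operatorname{Var}_pw}{\rho_1}+\frac{4\operatorname{Var}_{q_{\tau_*}}w}{\rho_2}\Big).
$$

The series $U_a$ is finite almost surely, since its mean is $a^2T_1+\kappa\sum_j\lambda_j$.

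**Theorem 3.3.** *Suppose that Assumptions 1 and 2 hold.*

*(1) If $\tau\sqrt n\to a\in(0,\infty)$, then $\pi_n(q)\to\beta(a)>\alpha$. The function $\beta$ is nondecreasing, and is strictly increasing as long as it is below one.*

*(2) If $\tau\sqrt n\to\infty$, then $\pi_n(q)\to1$.*

### 3.4 Non-asymptotic bound

**Theorem 3.4.** *Suppose that Assumption 1 holds, let $n_1,n_2\ge1$, and put $t_0=2\kappa_n/\sqrt\alpha$. If $n\tau^2T_1>t_0$, then*

$$
1-\pi_n(q)\le\frac{4n\tau^2\,v_n(w)}{(n\tau^2T_1-t_0)^2}\le\frac{4\kappa_n\,n\tau^2T_1}{(n\tau^2T_1-t_0)^2}. \tag{5}
$$

### 3.5 Comparison with the original statements

For $\lambda_j>0$, put $\tilde\psi_j=\varphi_j/\sqrt{\lambda_j}$ and $c_j=\int\tilde\psi_jg$, so that $m_j=\sqrt{\lambda_j}\,c_j$. By (2), the $\tilde\psi_j$ are orthonormal eigenfunctions of $\tilde k$ in $L^2(p)$, with eigenvalues $\lambda_j$. The theorems of [4] are formulated through the expansion

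$$
\tilde k(x,y)=\sum_{\lambda_j>0}\lambda_j\tilde\psi_j(x)\tilde\psi_j(y),\qquad x,y\in\Omega. \tag{6}
$$

Taking $x=y$ shows that (6) holds exactly when the coordinates $\varphi_j$ with $\lambda_j=0$ vanish identically. We may then omit those coordinates, and (2) and (3) give

$$
T_1=\sum_j\lambda_jc_j^2,\qquad
\operatorname{Var}_pw=\sum_j\lambda_j^2c_j^2,\qquad
\operatorname{Var}_{q_1}w=\sum_{j,l}\lambda_j\lambda_lc_jc_lS_{jl}, \tag{7}
$$

where $S_{jl}=q_1(\tilde\psi_j\tilde\psi_l)-c_jc_l$.

**Limit laws.** Theorem 3.2 yields the three cases of [4, Theorem 3.4].

- If $\tau\sqrt n\to a$, then by the symmetry of $\xi_j$ the limit of $nT_n$ has the law of $\sum_j\lambda_j(-ac_j+\xi_j)^2$.
- If $\tau=n^{-1/2+\delta}$ with $0<\delta<1/2$, then $\tau_*=0$, and $n^{-\delta}(nT_n-n^{2\delta}T_1)$ has a centered normal limit with variance $4\kappa\sum_j\lambda_j^2c_j^2$.
- If $\tau=1$, then $\sqrt n(T_n-T_1)$ has a centered normal limit with variance $\frac4{\rho_1}\sum_j\lambda_j^2c_j^2+\frac4{\rho_2}\sum_{j,l}\lambda_j\lambda_lc_jc_lS_{jl}$.

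**Consistency.** Theorem 3.3 contains [4, Theorem 3.6].

**Finite samples.** Theorem 3.7 of [4] states that

$$
1-\pi_n(q)\le\frac{n\tau^2C_1+\tau C_2+C_3+0.1}{(n\tau^2T_1-t_1)^2},\qquad t_1=C_4+\sqrt{\frac{C_3+0.1}{\alpha}}, \tag{8}
$$

provided that $n\tau^2T_1>t_1$ and $n>160(\rho_{1,n}^{-3}+4\rho_{2,n}^{-3})$. The constants are

$$
C_1=\frac{4\sum_j\lambda_j^2c_j^2}{\rho_{1,n}}+\frac{64}{\rho_{2,n}},\quad
C_2=128(\rho_{1,n}^{-2}+\rho_{2,n}^{-2}),\quad
C_3=32\kappa_n^2,\quad
C_4=\kappa_n\sum_j\lambda_j .
$$

By (3) we have $\operatorname{Var}_qw\le4$, so (7) gives $4v_n(w)\le C_1$. Also $t_0=\sqrt{4\kappa_n^2/\alpha}<t_1$. Hence (5) implies (8), even without the terms $\tau C_2+C_3+0.1$ in the numerator and without the second condition on $n$.

## 4 Discussion and Remarks

The power analysis of the MMD test reduces to the scalar CLT for two functions: the witness function for large departures, and a Gaussian random function for critical ones. We end with three remarks on the method.

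**Why tightness is not needed.** Convergence of $\langle u,V_n\rangle$ for every $u\in\ell^2$ does not determine the limit of $\|V_n\|$, as the basis vectors $V_n=e_n$ show. The sequence $\gamma$ lies outside $\ell^2$ and detects this escape of mass, since $\gamma\cdot e_n=\gamma_n$ does not tend to zero. Yet $\gamma\cdot\varphi(x)$ is square integrable in $x$, which is all the scalar CLT requires.

**Zero eigenvalues.** A coordinate with $\lambda_j=0$ vanishes on the support of $p$, but for a general kernel it need not vanish elsewhere. For example, take $k(x,y)=h(x)h(y)$ with $h=0$ on that support and $q_1h\ne0$. Then (6) fails. Theorems 3.2–3.4 keep these coordinates and do not rely on (6).

**Data-dependent choices.** As in the theory of [4], the kernel is held fixed and the threshold is deterministic. We make no claim about kernels estimated from the test data or about permutation thresholds.

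## A Proofs for Section 3

Besides basic integration theory and Slutsky's lemma, we use three textbook facts about real random variables [5].

- A series of independent centered variables with summable variances converges almost surely and in $L^2$.
- If $\mathbb Ee^{\mathrm itA_n}\to\mathbb Ee^{\mathrm itA}$ for all real $t$, then $A_n\xrightarrow{d}A$.
- If $A_n,A\ge0$ and $\mathbb Ee^{-sA_n}\to\mathbb Ee^{-sA}$ for all $s>0$, then $A_n\xrightarrow{d}A$.

Throughout, $\nu=p+q_1$.

### A.1 Proof of Proposition 3.1

Write $Z_n=\sum_{i=1}^nW_i$, with one independent centered term for each observation. An observation $z$ in the sample of size $N\in\{n_1,n_2\}$ contributes

$$
W_i=\pm\sqrt{b_i}\,\big(\Phi(z)-\mathbb E\Phi(z)\big),\qquad b_i=n/N^2 .
$$

Thus $\mathbb E\|W_i\|^2\le b_i$, $\|W_i\|^2\le4b_i$ and $\sum_ib_i=\kappa_n$. In the expansion of $\langle Z_n,Z_n\rangle^2$, any term in which some index occurs exactly once has mean zero. Applying Cauchy–Schwarz to the remaining terms,

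$$
\mathbb E\|Z_n\|^4\le\sum_i\mathbb E\|W_i\|^4+3\sum_{i\ne l}\mathbb E\|W_i\|^2\,\mathbb E\|W_l\|^2
\le4\sum_ib_i^2+3\sum_{i\ne l}b_ib_l\le4\kappa_n^2. \qquad\square
$$

### A.2 Proof of Theorems 3.2 and 3.3

**Lemma A.1 (Scalar CLT).** *If $h\in L^2(\nu)$ is real and $\tau\to\tau_*$, then*

$$
D_n(h)\xrightarrow{d}\mathcal N(0,v),\qquad v=\frac{\operatorname{Var}_ph}{\rho_1}+\frac{\operatorname{Var}_{q_{\tau_*}}h}{\rho_2}.
$$

*Proof.* For every $\tau$ we have $q_\tau\le\nu$ and $|h-q_\tau h|\le M:=|h|+\nu|h|$, where $M\in L^2(\nu)$. The inequality $|e^{\mathrm iu}-1-\mathrm iu+u^2/2|\le\min(u^2,|u|^3)$ and dominated convergence give

$$
\Big|q_\tau e^{\mathrm is(h-q_\tau h)}-1+\tfrac{s^2}2\operatorname{Var}_{q_\tau}h\Big|\le s^2\,\nu\big(\min(M^2,|s|M^3)\big)=o(s^2)
$$

as $s\to0$, uniformly in $\tau$. Now $\mathbb Ee^{\mathrm itD_n(h)}$ is a product of $n_2$ factors $q_\tau e^{\mathrm is(h-q_\tau h)}$ with $s=t\sqrt n/n_2$, and $n_1$ such factors with $\tau=0$ and $s=-t\sqrt n/n_1$. Since $\operatorname{Var}_{q_\tau}h$ is continuous in $\tau$, the product tends to $e^{-t^2v/2}$. $\square$

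*Proof of Theorem 3.2.* (1) Let $V=(am_j+\sqrt{\lambda_j}\,\xi_j)_j$, so that $U_a=\|V\|^2$. Let $\gamma_j$ be i.i.d. standard normal variables, independent of the data and of the $\xi_j$. For each $u\in\ell^2$, the series $\gamma\cdot u=\sum_j\gamma_ju_j$ converges almost surely and has law $\mathcal N(0,\|u\|^2)$. Give it the value zero where it diverges. It is then jointly measurable in $(\gamma,u)$, so Fubini's theorem gives (1), both for $V_n$ and for $V$.

Put $F(x)=\gamma\cdot\varphi(x)$. For almost every $\gamma$,

$$
F\in L^2(\nu),\qquad pF=0,\qquad p(F^2)=\sum_j\lambda_j\gamma_j^2,\qquad q_1F=\sum_j\gamma_jm_j. \tag{9}
$$

Indeed, by (2), the partial sums $F_J=\sum_{j\le J}\gamma_j\varphi_j$ satisfy (9) with both series stopped at $J$. Moreover,

$$
\mathbb E\,\nu\big((F-F_J)^2\big)=\sum_{j>J}\nu(\varphi_j^2)\to0,
$$

because $\|\varphi\|\le2$. So a subsequence of $F_J$ converges to $F$ in $L^2(\nu)$ almost surely, and (9) follows.

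Now condition on $\gamma$. For almost every $\gamma$, linearity, (9) and Lemma A.1 with $\tau_*=0$ give

$$
\gamma\cdot V_n\overset{\text{a.s.}}{=}\sqrt n(\hat q-\hat p)F=\tau\sqrt n\,(\gamma\cdot m)+D_n(F)
\ \xrightarrow{d}\ \mathcal N\Big(a\,\gamma\cdot m,\ \kappa\sum_j\lambda_j\gamma_j^2\Big).
$$

The limit is exactly the conditional law of $\gamma\cdot V=a\,\gamma\cdot m+\sum_j\gamma_j\sqrt{\lambda_j}\,\xi_j$. By (1) and dominated convergence, for every real $t$,

$$
\mathbb Ee^{-t^2nT_n/2}=\mathbb E\big[\mathbb E(e^{\mathrm it\gamma\cdot V_n}\mid\gamma)\big]
\longrightarrow\mathbb E\big[\mathbb E(e^{\mathrm it\gamma\cdot V}\mid\gamma)\big]=\mathbb Ee^{-t^2U_a/2}.
$$

Hence $nT_n\xrightarrow{d}U_a$.

(2) By (4), the variable in question equals $2D_n(w)+\|Z_n\|^2/(\tau\sqrt n)$. The second term tends to zero in $L^2$ by Proposition 3.1, and Lemma A.1 applies to the first. $\square$

*Proof of Theorem 3.3.* Part (2) follows from (5), proved independently in A.3, because $n\tau^2T_1\to\infty$ while $\kappa_n$ stays bounded.

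For part (1), suppose first that all $\lambda_j$ vanish. Then $T_n=0$ almost surely under the null, so the threshold $0$ is admissible. Since $U_a=a^2T_1>0$, the power tends to $\beta(a)=1$.

Otherwise, some term of $U_a$ has a density that is positive on $(0,\infty)$, and it is independent of the other terms. Therefore $G_a(t)=\Pr[U_a\le t]$ is continuous, and

$$
G_a(s)<G_a(t)\qquad\text{whenever } s<t \text{ and } G_a(t)>0. \tag{10}
$$

Let $t_\alpha$ solve $G_0(t_\alpha)=1-\alpha$, and fix $\varepsilon>0$. By (10) and Theorem 3.2(1) under the null, for large $n$ the threshold $t_\alpha+\varepsilon$ is admissible and $t_\alpha-\varepsilon$ is not. Thus

$$
\Pr[nT_n>t_\alpha+\varepsilon]\le\pi_n(q)\le\Pr[nT_n>t_\alpha-\varepsilon].
$$

Letting $n\to\infty$ and then $\varepsilon\to0$ gives $\pi_n(q)\to\beta(a):=1-G_a(t_\alpha)$, where $\beta(0)=\alpha$.

It remains to compare different values of $a$. Let $\eta$ be a nondegenerate centered normal variable with density $\phi$, and let $u>0$. Then

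$$
\Pr[|b+\eta|\le u]\ \text{ is strictly decreasing in } |b|, \tag{11}
$$

since it is even in $b$ and has derivative $\phi(u+b)-\phi(u-b)<0$ for $b>0$. So each term of $U_a$ is stochastically nondecreasing in $a$; for terms with $\lambda_j=0$ this is immediate. By independence the same holds for any sum of the terms, and $\beta$ is nondecreasing.

Finally, let $0\le a<a'$ with $\beta(a)<1$. By Assumption 2, some $m_j$ is nonzero. Let $R$ be $U_a$ with its $j$-th term removed. Then

$$
G_{a'}(t_\alpha)\le\Pr\big[(a'm_j+\sqrt{\lambda_j}\,\xi_j)^2+R\le t_\alpha\big]<G_a(t_\alpha).
$$

If $\lambda_j=0$, the strict inequality is (10). If $\lambda_j>0$, it follows from (11) by conditioning on $R$, because $\Pr[R<t_\alpha]\ge G_a(t_\alpha)>0$. Hence $\beta(a')>\beta(a)$, and the case $a=0$ gives $\beta(a')>\alpha$. $\square$

### A.3 Proof of Theorem 3.4

Under the null, $nT_n=\|Z_n\|^2$. Proposition 3.1 and Markov's inequality give $\Pr_0[nT_n>t_0]\le4\kappa_n^2/t_0^2=\alpha$, so $t_0$ is admissible.

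Under the alternative, drop the last term of (4) and apply Chebyshev's inequality:

$$
1-\pi_n(q)\le\Pr[nT_n\le t_0]\le\Pr\big[2\tau\sqrt n\,D_n(w)\le-(n\tau^2T_1-t_0)\big]\le\frac{4n\tau^2\,v_n(w)}{(n\tau^2T_1-t_0)^2}.
$$

By (3), $v_n(w)\le\kappa_nT_1$, which gives the second inequality in (5). $\square$
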